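\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ti}{\tilde{\imath}}
\newcommand{\tj}{\tilde{\jmath}}
\newcommand{\tb}{\tilde{\beta}_0}

\title{A Short Proof of the Exact Distribution of\\
Truncated Signal-Detection Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher Criticism, Berk--Jones and related goodness-of-fit statistics are often
maximized over only those ordered p-values whose ranks and magnitudes lie in
given ranges. Zhang, Jin and Wu obtained the exact finite-sample distribution
of such statistics as a triple sum, by evaluating nested integrals. This paper
proves their formula without evaluating an integral. The classical cut at the
last boundary crossing splits a simplex into Cartesian products, and one volume
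identity then gives both the formula and the recursion for its coefficients.
The same cut shows that the distribution is in fact a single sum, computable in
$O(n^2)$ instead of $O(n^3)$ operations. The original formula tacitly requires
a monotone boundary and leaves out the event that the domain is empty. We also
cover these two cases.
\end{abstract}

\section{Introduction}

Rare and weak signals among $n$ features can be detected by comparing each
ordered p-value $p_{(k)}$ with $k/n$ and taking the largest discrepancy. Higher
Criticism (HC) \cite{DJ}, the Berk--Jones test \cite{BJ} and the
$\phi$-divergence tests \cite{JW} all have this form. In practice the maximum
is restricted. The modified HC of \cite{DJ}, for instance, ignores ranks above
$n/2$ and p-values below $1/n$. The level and power of such a test depend on
the distribution of the restricted maximum at finite $n$.

Zhang, Jin and Wu \cite{ZJW} (ZJW below) found this distribution when both rank
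and magnitude are restricted from both sides. Their main exact result is
\cite[Theorem 3.3]{ZJW}, which contains their Theorems 3.1 and 3.2 and
Corollary 1. Our purpose is to give it a short and complete proof. All theorem
numbers and comments refer to the 2017 preprint.

\subsection{Limitations of existing proofs}

The probability that all uniform order statistics stay above a boundary is
classical. It is given by the recursions of Bolshev and Steck
\cite[Section 9.3]{SW}, has a polynomial description \cite{DLP}, and can be
computed in $O(n^2)$ operations \cite{MNS,Mos}. A lower cutoff on the p-values
leads to a different event. Each order statistic must now avoid an interval,
and it may do so on either side.

The only proof we know for the general domain is that of ZJW. It starts from
the joint density of a block of order statistics. For truncation by rank, it
evaluates two nested integrals one variable at a time, one for the coefficients
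and one for the probability. For the general domain, it splits the sample space
by the numbers of p-values beyond the two cutoffs. This produces two more
nested integrals, whose evaluation is left to the reader.

The idea we use instead is the decomposition by the last crossing, and it is
not ours. It underlies Bolshev's recursion and the exact law of the number of
rejections of a step-up test \cite{FR,RV}; see also \cite{SD}. Closest to this
paper are Li and Siegmund \cite{LS}. They approximate the tail of HC by summing
over the last crossing, and for the modified HC they subtract the asymptotic
contribution of $[0,1/n]$ from each term. ZJW use a Gamma version of the
decomposition \cite[Lemma 7]{ZJW} for their approximations, though not for
their exact results.

\subsection{Our contribution}

We show that the doubly truncated problem needs no more than the untruncated
one. First, all four nested integrals are instances of one volume identity,
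Lemma~\ref{lem}, which is proved by noticing that one inequality is redundant.
This gives the ZJW formula term by term (Theorem~\ref{thm:zjw}). The only facts
taken for granted are that a sorted uniform sample is uniform on a simplex and
that its coordinates have Beta distributions.

Second, the split by the numbers of p-values beyond the cutoffs is not needed
to find the distribution. The upper cutoff merely caps the boundary, and the
lower cutoff has to be checked only at the last crossing. The result is a
single sum (Theorem~\ref{thm:single}), an exact counterpart of the subtraction
in \cite{LS}. We have not seen this formula elsewhere.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:res} states the
results. Section~\ref{sec:num} works out two examples, and
Section~\ref{sec:disc} comments on the scope. The proofs are in the Appendix.

\section{Problem Formulation and General Strategy}\label{sec:form}

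\subsection{Study Formulation}

Let $p_1,\dots,p_n$ be i.i.d.\ with an arbitrary distribution on $[0,1]$, so
that null and alternative hypotheses are treated together. Fix
$1\le k_0\le k_1\le n$ and $0\le\alpha_0<\alpha_1\le1$. For a function $f(x,y)$
that is nonincreasing in $y$, put
\[
S_{n,\R}=\sup_{k\in\R}f(k/n,p_{(k)}),\qquad
\R=\{k:\ k_0\le k\le k_1,\ \alpha_0\le p_{(k)}\le\alpha_1\}.
\]
The domain $\R$ is random and can be empty. We set $\sup\emptyset=-\infty$.

\subsection{Calculation Strategy}

Fix a threshold $b$. We use the following notation.
\begin{itemize}
\item[(N1)] $\beta_0=P(p_1<\alpha_0)$, $\beta_1=P(p_1\le\alpha_1)$, and
\[
u_k=P\bigl(p_1<\alpha_0\ \text{ or }\ f(k/n,p_1)>b\bigr)\ \ge\ \beta_0 .
\]
In the setting of ZJW, $p_1$ has a continuous distribution function $D$ and
$f(x,\cdot)$ has an inverse $g(x,\cdot)$. Then these are their quantities
$D(\alpha_0)$, $D(\alpha_1)$ and $D(g(k/n,b)\vee\alpha_0)$.

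\item[(N2)] $\bar F_{B(\alpha,\beta)}$ is the survival function of the
$\mathrm{Beta}(\alpha,\beta)$ law. It vanishes on $[1,\infty)$.

\item[(N3)] $|\cdot|$ denotes volume, and for $x\le y$
\[
\Delta_r^q(x,y)=\{(t_r,\dots,t_q):\ x<t_r\le\dots\le t_q\le y\},\qquad
|\Delta_r^q(x,y)|=\frac{(y-x)^{q-r+1}}{(q-r+1)!}.
\]
A simplex with no coordinates ($q=r-1$) has volume $1$, and $0^0=1$.
\end{itemize}

We may take $p_i=Q(U_i)$, where $Q$ is the quantile function of $p_1$ and the
$U_i$ are i.i.d.\ uniform on $(0,1)$. If $I$ is an initial interval of $[0,1]$,
then $Q^{-1}(I)$ is an initial interval of length $P(p_1\in I)$. So, almost
surely, $p_{(k)}\in I$ if and only if $U_{(k)}\le P(p_1\in I)$. Applying this
to the three sets in (N1) gives, almost surely and for $k_0\le k\le k_1$,
\begin{equation}\label{eq:red}
\begin{aligned}
k\in\R&\iff\beta_0<U_{(k)}\le\beta_1,\\
k\in\R\text{ and }f(k/n,p_{(k)})>b&\iff\beta_0<U_{(k)}\le\min(u_k,\beta_1).
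\end{aligned}
\end{equation}
The vector $(U_{(1)},\dots,U_{(n)})$ is uniform on $\Delta_1^n(0,1)$, so each
probability we need is $n!$ times a volume.

We call the boundary \emph{monotone} if $u_{k_0}\le\dots\le u_{k_1}$. This
holds whenever $f$ is nondecreasing in $x$, which is true of every statistic
named in \cite{ZJW}. For the Kolmogorov--Smirnov function $x-y$ it is clear.
The others are square roots, with the sign of $x-y$, of divergences that are
convex in $x$ and take their minimum $0$ at $x=y$.

\section{Analytical Results}\label{sec:res}

We begin with the shorter of the two expressions for the distribution.

\begin{theorem}\label{thm:single}
Let the boundary be monotone. Put $m=n-k_1+1$ and $v_k=\min(u_k,\beta_1)$, and
define
\begin{equation}\label{eq:ak}
a_k=\frac{n!}{(n-k+1)!}\bar F_{B(k_1-k+1,m)}(v_{k_1})
-\sum_{l=1}^{k_1-k}\frac{v_{k+l-1}^{\,l}}{l!}\,a_{k+l},
\qquad k=k_1,\dots,k_0 .
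\end{equation}
Then
\begin{equation}\label{eq:single}
P(S_{n,\R}>b)=\bar F_{B(k_1,m)}(\beta_0)-\bar F_{B(k_1,m)}(v_{k_1})
+\sum_{k=k_0}^{k_1-1}\frac{v_k^k-\beta_0^k}{k!}\,a_{k+1}.
\end{equation}
\end{theorem}

The next theorem is the main result of ZJW. The right side of \eqref{eq:zjw} is
exactly the expression in \cite[Theorem 3.3]{ZJW}. We assume $\beta_0<\beta_1$,
since otherwise $\R$ is almost surely empty.

\begin{theorem}\label{thm:zjw}
Put $\ti=\max(i,k_0)$, $\tj=\min(j,k_1+1)$, $\tb=\beta_0I_{\{i<k_0\}}$ and
\[
c_{ij}=\frac{\beta_0^{i-1}(1-\beta_1)^{n-j+1}}{(i-1)!\,(n-j+1)!}.
\]
Define $a_j(\tj)=0$ and, for $k=\tj-1,\dots,k_0$,
\begin{equation}\label{eq:ajk}
a_j(k)=\frac{n!\,\beta_1^{j-k}}{(j-k)!}
\bar F_{B(\tj-k,\,j-\tj+1)}\Bigl(\frac{u_{\tj-1}}{\beta_1}\Bigr)
-\sum_{l=1}^{\tj-k}\frac{u_{k+l-1}^{\,l}}{l!}\,a_j(k+l).
\end{equation}
\begin{enumerate}
\item[(i)] If the boundary is monotone, then
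\begin{equation}\label{eq:zjw}
\begin{aligned}
P(S_{n,\R}\le b,\ \R\ne\emptyset)
=\sum_{i=1}^{k_1}\sum_{j=\ti+1}^{n+1}c_{ij}\Biggl(&
\frac{n!\,(\beta_1-\tb)^{j-i}}{(j-i)!}
\bar F_{B(\tj-i,\,j-\tj+1)}\Bigl(\frac{u_{\tj-1}-\tb}{\beta_1-\tb}\Bigr)\\
&-\sum_{k=\ti}^{\tj-1}\frac{(u_k-\tb)^{k-i+1}}{(k-i+1)!}\,a_j(k+1)\Biggr).
\end{aligned}
\end{equation}
\item[(ii)] For an arbitrary boundary, \eqref{eq:zjw} holds once each $u_k$
with $k\ge\ti$ is replaced by $\max(u_{\ti},\dots,u_k)$ in the $(i,j)$ term and
in the recursion for its coefficients.
\item[(iii)] In either case $P(S_{n,\R}\le b)$ is obtained by adding
\begin{equation}\label{eq:empty}
P(\R=\emptyset)=1-\bar F_{B(k_1,n-k_1+1)}(\beta_0)
+\bar F_{B(k_0,n-k_0+1)}(\beta_1)
+\sum_{k=k_0}^{k_1-1}\binom nk\beta_0^k(1-\beta_1)^{n-k}.
\end{equation}
\end{enumerate}
\end{theorem}

ZJW write the left side of \eqref{eq:zjw} as $P(S_{n,\R}\le b)$, which is
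correct if samples with an empty domain are not counted in that event. They do
not state monotonicity, but without it the unmodified formula can be negative
(Section~\ref{sec:num}). Thus (i) is their theorem with its tacit conditions
made explicit, and (ii) and (iii) cover the rest of their setting.

Their other exact results are special cases. If $\alpha_0=0$ and $\alpha_1=1$,
only the term $(i,j)=(1,n+1)$ survives and $\R$ is never empty. This is their
Theorem 3.1, which can also be read from \eqref{eq:single}. If $k_0=1$ and
$k_1=n$, the bracket in \eqref{eq:zjw} is $a_j(i)$, which is their Theorem 3.2.
If $\alpha_1=1$, only $j=n+1$ survives, which is their Corollary 1.

As for computation, \eqref{eq:zjw} solves a triangular system for each $j$ and
takes $O(n^3)$ operations. Formula \eqref{eq:single} solves one such system and
takes $O(n^2)$ operations, whatever the truncation.

\section{Numerical results}\label{sec:num}

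Both examples have uniform p-values and can be checked by hand. All the numbers
are exact.

In the first, all four truncations are active. Take $n=4$, $k_0=2$, $k_1=3$,
$\alpha_0=0.1$, $\alpha_1=0.6$, $f(x,y)=0.8x-y$ and $b=0.1$. Then $u_2=0.3$,
$u_3=0.5$ and $a_3=3$, so \eqref{eq:single} gives
\[
P(S_{n,\R}>b)=0.9963-0.6875+\frac{0.09-0.01}{2}\cdot3=0.4288 .
\]
The eight terms of \eqref{eq:zjw}, listed in Table~\ref{tab}, add up to
$0.3787$. Formula \eqref{eq:empty} gives $0.0037+0.1792+0.0096=0.1925$. The
three probabilities sum to $1$, and the empty domain is far from negligible.

\begin{table}[ht]
\centering
\caption{The terms of \eqref{eq:zjw} in the first example.}\label{tab}
\begin{tabular}{cccc}
\toprule
 & $j=3$ & $j=4$ & $j=5$\\
\midrule
$i=1$ & 0.2016 & 0.0784 & 0.0089\\
$i=2$ & 0.0576 & 0.0240 & 0.0028\\
$i=3$ &        & 0.0048 & 0.0006\\
\bottomrule
\end{tabular}
\end{table}

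The second example shows that (i) needs monotonicity. Take $n=2$, no
truncation, $f(x,y)=\frac54-x-y$ and $b=0$, so that $u_1=\frac34$ and
$u_2=\frac14$. The right side of \eqref{eq:zjw} is
$\frac{15}{16}-\frac34\cdot\frac32=-\frac3{16}$. Part (ii) raises $u_2$ to
$\frac34$ and gives $\frac7{16}-\frac34\cdot\frac12=\frac1{16}$, which is the
true value $P(U_{(1)}>\frac34)$.

\section{Discussion}\label{sec:disc}

Without truncation, Lemma~\ref{lem} is the mirror image of Bolshev's recursion,
and we claim no simplification of that classical case. The gain is that the
same few lines settle the general domain. The recursion \eqref{eq:ajk} and the
bracket in \eqref{eq:zjw}, which were separate calculations, are one identity
with two choices of starting point.

Formula \eqref{eq:single} is a sum of nonnegative contributions, but the
recursion \eqref{eq:ak} involves subtraction. For large $n$ it may need
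extended precision, as Bolshev's recursion does \cite{SD}. The large-$n$
approximations in \cite[Section 3.2]{ZJW} are separate results and are not
considered here.

\appendix
\section{Proofs}

\subsection{Proofs of the Main Theorems}

The two proofs are independent of each other. Both use \eqref{eq:red} and
Lemma~\ref{lem} below.

\subsubsection{Proof of Theorem \ref{thm:single}}

Use Lemma~\ref{lem} with $w=v$, $K=k_1$, $q=n$, $x=0$ and $y=1$. With $r=s=k$,
part (b) says that the numbers $n!|A_k|$ satisfy \eqref{eq:ak}. Hence
$a_k=n!|A_k|$.

Now take $r=1$ and $s=k_0$. By \eqref{eq:red}, $S_{n,\R}>b$ if and only if
$U_{(k)}>\beta_0$ at some crossing $k$. Since the $U_{(k)}$ increase, this
holds if and only if there is a crossing and $U_{(k)}>\beta_0$ at the last one.
The case where the last crossing is $k_1$ contributes
$P(\beta_0<U_{(k_1)}\le v_{k_1})$. By part (a), the case where it is $k<k_1$ is
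the set
\[
\bigl(\Delta_1^k(0,v_k)\setminus\Delta_1^k(0,\beta_0)\bigr)\times A_{k+1},
\]
which has probability $(v_k^k-\beta_0^k)\,a_{k+1}/k!$. Summing over $k$ gives
\eqref{eq:single}. \qed

\subsubsection{Proof of Theorem \ref{thm:zjw}}

(i) As in \cite{ZJW}, let $i,\dots,j-1$ be the ranks of the $U_{(k)}$ that lie
in $(\beta_0,\beta_1]$. Then $\R=\{\ti,\dots,\tj-1\}$, which is nonempty
exactly for the pairs $(i,j)$ in \eqref{eq:zjw}. By \eqref{eq:red}, the samples
with a given pair and with $S_{n,\R}\le b$ form the set
\[
\Delta_1^{i-1}(0,\beta_0)\times G\times\Delta_j^n(\beta_1,1),\qquad
G=\{t\in\Delta_i^{j-1}(\beta_0,\beta_1):\ t_k>u_k\text{ for }\ti\le k<\tj\}.
\]
Its probability is $c_{ij}\,n!|G|$. In the definition of $G$ we may write $\tb$
for $\beta_0$, because for $i\ge k_0$ we already have $t_i>u_i\ge\beta_0$.

Apply Lemma~\ref{lem}(b) with $w=u$, $K=\tj-1$, $q=j-1$ and $y=\beta_1$. The
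last terms of the sum over $l$ in \eqref{eq:ajk} and of the sum over $k$ in
\eqref{eq:zjw} can be dropped, since $a_j(\tj)=0$. The choice $(r,s,x)=(k,k,0)$
shows that the numbers $n!|A_k|$ satisfy \eqref{eq:ajk}, so $a_j(k)=n!|A_k|$
for $k<\tj$. The choice $(r,s,x)=(i,\ti,\tb)$ then shows that $n!|G|$ is the
bracket in \eqref{eq:zjw}.

(ii) The coordinates of $t$ increase, so $G$ is unchanged when $u_k$ is
replaced by $\max(u_{\ti},\dots,u_k)$. The new sequence is nondecreasing, and
the computation of $|G|$ in (i) applies to it.

(iii) The domain is empty in exactly the following disjoint cases:
$U_{(k_1)}\le\beta_0$; or $U_{(k_0)}>\beta_1$; or $U_{(k)}\le\beta_0$ and
$U_{(k+1)}>\beta_1$ for one $k$ with $k_0\le k<k_1$. Their probabilities are
the terms of \eqref{eq:empty}. \qed

\subsection{The Fundamental Lemma and Its Proof}

\begin{lemma}\label{lem}
Let $r\le s\le K\le q$ be integers, let $x<y$, and let
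$x\le w_s\le\dots\le w_K$. Call $h\in\{s,\dots,K\}$ a \emph{crossing} of the
point $t\in\Delta_r^q(x,y)$ if $t_h\le w_h$. For $s\le h\le K$ put
\[
A_h=\{(t_h,\dots,t_q):\ t_h\le\dots\le t_q\le y,\ \ t_l>w_l
\text{ for }h\le l\le K\},
\]
a set that does not depend on $r$, $s$ or $x$.
\begin{enumerate}
\item[(a)] For $s\le h<K$, the points whose last crossing is $h$ form the set
$\Delta_r^h(x,w_h)\times A_{h+1}$.
\item[(b)] The set of points with no crossing, which is $A_s$ when $r=s$, has
volume
\[
\frac{(y-x)^{q-r+1}}{(q-r+1)!}\,
\bar F_{B(K-r+1,\,q-K+1)}\Bigl(\frac{w_K-x}{y-x}\Bigr)
-\sum_{h=s}^{K-1}\frac{(w_h-x)^{h-r+1}}{(h-r+1)!}\,|A_{h+1}| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two sets are defined by the same inequalities, except that the first
also requires $t_h\le t_{h+1}$. This requirement is redundant, because
\[
t_h\le w_h\le w_{h+1}<t_{h+1}.
\]

(b) A uniform point of $\Delta_r^q(x,y)$ is a sorted sample of $q-r+1$ uniform
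variables on $(x,y]$, in which $t_K$ has rank $K-r+1$. So the first term is the
volume of $\{t_K>w_K\}$. Removing the disjoint sets in (a) from this set leaves
exactly the points with no crossing. When $r=s$, the condition $t_s>x$ follows
from $t_s>w_s$, so these points form $A_s$.
\end{proof}

\end{document}
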